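# Which Arrows Does the Covariance Determine? Functional Linear Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear causal models among random functions whose operators are compact, as in the procedure of the Functional LiNGAM. We assume neither acyclicity nor non-Gaussianity, and ask which edges occur in every model with a given covariance. For scalar variables, none does. For functions, we define a number $\kappa_{ij}\in[0,1]$ from the ridge-regularized inverse covariance and prove that the edge $j\to i$ occurs in every model if and only if $\kappa_{ij}>0$. For any directed graph, any one-to-one noise covariances and generic operators, $(\kappa_{ij})$ is exactly the adjacency matrix. A variant recovers the graph in the presence of any finite number of hidden scalar confounders. We also give an estimator, and we evaluate the criterion explicitly for Ornstein–Uhlenbeck noise and smooth kernels.

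**Keywords:** Functional data, compact operators, feedback, LiNGAM

## 1. Introduction

Brain regions and genes act on one another in loops, and their activity is often recorded as curves. Causal discovery seeks the directed graph behind such records. For linearly related scalar variables, every causal order fits the covariance. The LiNGAM of Shimizu et al. (2006) removes this ambiguity by assuming non-Gaussian noise and an acyclic graph. With cycles, even non-Gaussian noise leaves an equivalence class of graphs (Lacerda et al., 2008; Dai et al., 2026).

Yang and Suzuki (2022) extended the LiNGAM to random functions. Their procedure assumes a compact operator, so that a singular value expansion is available. We ask what this assumption identifies by itself:

*If the operators are compact, and cycles and Gaussian noise are allowed, which edges does the covariance determine?*

Earlier identifiability results for linear functional models use conditions familiar from the scalar case. Zhou et al. (2023) and Yang et al. (2024) assume acyclicity and non-Gaussianity. Lee and Li (2022) obtain an equivalence class in the linear Gaussian case. Li and Tan (2026) identify an acyclic graph under inequalities between conditional covariance norms, which generalize the equal-variance condition of Peters and Bühlmann (2014). The closest result with feedback is that of Roy et al. (2023). It requires finite-rank operators, disjoint cycles, stability, non-Gaussian noise and no confounders. Inverse covariances of functions have been used to find undirected graphs (Qiao et al., 2019; Waghmare et al., 2023).

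Two known ideas lie behind our approach. Gaussian regression in a Hilbert space may require an unbounded operator (Mandelbaum, 1984), and second moments can distinguish cause from effect for generic high-dimensional pairs (Janzing et al., 2010). We show that the way the regularized inverse covariance diverges reveals individual directed edges.

This paper makes three contributions.

- We give a necessary and sufficient condition for the covariance to determine an edge, with arbitrary feedback (Theorem 4).
- We show that every directed graph is generically determined, even with finitely many hidden scalar confounders (Theorem 5).
- We give an estimator and an explicit class of models in which it recovers the graph (Theorems 6 and 7).

Section 2 fixes the setting. Section 3 proves the main results and describes the procedure. Section 4 works out examples, and Section 5 discusses limitations.

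## 2. Preliminaries

### 2.1 LiNGAM

Let $X=TX+e$ in $\mathbb R^p$, where $I-T$ is invertible and $e$ has a positive definite diagonal covariance $D$. The covariance $K$ of $X$ satisfies

$$K^{-1}=(I-T)^*D^{-1}(I-T). \tag{1}$$

The matrix $D^{-1}(I-T)$ has the zero pattern of the directed graph, but the left factor $(I-T)^*$ hides it. In fact, any edge $j\to i$ can be avoided: we order $i$ before $j$ and regress each variable on its predecessors.

For functions, the regularized inverse of $D$ amplifies high frequencies, and a compact $T^*$ is negligible on them. The left factor in (1) therefore disappears in a suitable limit.

### 2.2 Hilbert Spaces

Let $H_1,\dots,H_p$ be real, separable, infinite-dimensional Hilbert spaces. Put $H=\bigoplus_iH_i$, and let $P_i$ be the projection onto $H_i$. For an operator $M$ on $H$, we write $M_{ij}:H_j\to H_i$ for its blocks, $M+t$ for $M+tI$, and $M^{-*}$ for $(M^{-1})^*$.

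A compact operator maps weakly null sequences to norm null sequences. If $M-I$ is compact, then $M$ has closed range and $\dim\ker M=\dim\ker M^*<\infty$. We also need the finite form of Arveson's distance formula.

**Proposition 1 (Arveson, 1975; Parrott, 1978)** *Let $E=\bigoplus_mE_m$ and $F=\bigoplus_lF_l$ be finite orthogonal sums of Hilbert spaces, indexed by integers. Suppose bounded blocks $M_{lm}:E_m\to F_l$ are prescribed for $l<m$. If every rectangle $(M_{lm})_{l\le k<m}$ has norm at most $c$, then the other blocks can be chosen so that $\|M\|\le c$. The same holds for blocks prescribed for $m\le l$, with the rectangles $(M_{lm})_{m\le k\le l}$.*

### 2.3 Random Functions

Let $f=(f_1,\dots,f_p)$ be a zero-mean random element of $H$ with $\mathbb E\|f\|^2<\infty$. Its covariance operator $K$ is compact, and we assume that it is one-to-one.

A *model* for $f$ is a compact operator $T$ on $H$ with $T_{ii}=0$ such that $W:=I-T$ is invertible and the noises in

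$$f_i=\sum_{j\ne i}T_{ij}f_j+h_i,\qquad i=1,\dots,p,$$

are uncorrelated. The last condition says that

$$D:=WKW^*=\operatorname{diag}(D_1,\dots,D_p). \tag{2}$$

The graph of $T$ contains $j\to i$ when $T_{ij}\neq0$, and it may have cycles. We call $j\to i$ *forced* if it belongs to the graph of every model for $f$.

Independent noises are uncorrelated, so a forced edge is identified whatever the noise distributions are. If $f$ is Gaussian, uncorrelated noises are independent, and the forced edges are exactly those determined by the distribution.

A *bounded acyclic model* is defined in the same way, except that $T$ need only be bounded and its graph must be acyclic.

## 3. Functional Models with Feedback

For $i\ne j$, nonzero $x\in H_j$ and $t,r>0$, put

$$\rho_i(x;t,r)=\frac{\|P_i(K+t)^{-1}x\|}{\big(\|(K+t)^{-1}x\|^2+r^2\|x\|^2\big)^{1/2}},\qquad 
\kappa_{ij}=\lim_{r\to\infty}\ \sup_{t>0,\ 0\ne x\in H_j}\rho_i(x;t,r). \tag{3}$$

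The limit exists by monotonicity and depends only on $K$. When the regularized inverse strongly amplifies an input at node $j$, the number $\kappa_{ij}$ measures how much of the output can lie at node $i$. In finite dimensions it is always zero.

### 3.1 Identifiability

We first establish two lemmas. The first removes the left factor in (1).

**Lemma 2** *Let $T$ be a model, $x_n\to0$ in $H$, and $t_n>0$. Put*

$$v_n=(K+t_n)^{-1}x_n,\qquad w_n=(D+t_n)^{-1}Wx_n .$$

*If either sequence is bounded, then both are weakly null and $\|v_n-w_n\|\to0$.*

*Proof.* Suppose that $v_n$ is bounded. Then $\|K^{1/2}v_n\|^2\le\langle x_n,v_n\rangle\to0$. Since $K^{1/2}$ has dense range, $v_n$ is weakly null. By (2), $Wx_n=DW^{-*}v_n+t_nWv_n$, so

$$w_n-v_n=D(D+t_n)^{-1}(W^{-*}-I)v_n+t_n(D+t_n)^{-1}(W-I)v_n .$$

Both $D(D+t_n)^{-1}$ and $t_n(D+t_n)^{-1}$ are contractions, and $W^{-*}-I$ and $W-I$ are compact. Hence the right side tends to zero. If $w_n$ is bounded, apply the same argument with $(D,K,W^{-1},Wx_n)$ in place of $(K,D,W,x_n)$. □

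We use two consequences.

**(A)** The number $\kappa_{ij}$ is the least $c\ge0$ such that $\limsup\|P_iw_n\|\le c\limsup\|w_n\|$ whenever $x_n\in H_j$, $x_n\to0$ and $w_n$ is bounded.

By the lemma, it suffices to check this for $v_n$. The inequality with $c=\kappa_{ij}$ follows from (3) by letting first $n$ and then $r$ tend to infinity. To see that no smaller constant works, choose $\rho_i(x_n;t_n,n)\to\kappa_{ij}$ and scale $x_n$ so that the denominator is one.

**(B)** For any nonzero $x_n$ with $\|w_n\|/\|x_n\|\to\infty$, we have $\|v_n-w_n\|=o(\|w_n\|)$.

This is the lemma applied to $x_n/\|w_n\|$.

The second lemma is an extension tool of a kind familiar in interpolation theory. Its one-vector case corresponds to the Calderón property of Hilbert couples, due to Sedaev (see Ameur, 2003). Katsoulis et al. (1993) proved an analogue for nest algebras. We prove the form that we need.

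**Lemma 3** *Let $D_E\ge0$ be bounded on a Hilbert space $E$, and let $D_F$ be positive definite on a finite-dimensional Hilbert space $F$. Let $\mathcal N\subseteq E$ be a closed subspace, and let the linear map $C_0:\mathcal N\to F$ satisfy*

$$\|(D_F+t)^{-1}C_0a\|\le\gamma\|(D_E+t)^{-1}a\|\qquad(a\in\mathcal N,\ t>0).$$

*Then there are $C,Y:E\to F$ of norm at most $23\gamma$ such that $C$ extends $C_0$ and $CD_E=D_FY$.*

*Proof.* We may take $\gamma=1$. Letting $t\to\infty$ gives $\|C_0\|\le1$. Let $Q$ be the projection onto $\mathcal N^\perp$, and extend $C_0$ by zero there. Put $N=C_0D_E$ and $\Delta=(D_EQD_E)^{1/2}$. By polar decomposition, $\Delta=JQD_E$ for a contraction $J$.

The hypothesis with $a=D_Ev-QD_Ev$ gives

$$|\langle Nv,u\rangle|\le(\|D_Fu\|+t\|u\|)\,(\|v\|+\|\Delta v\|/t). \tag{4}$$

Let $F_l$ and $E_l$ be the spectral subspaces of $D_F$ and $\Delta$ for the interval $(2^{-l-1},2^{-l}]$, and put $E_\infty=\ker\Delta$. Taking $t=2^{-k-1}$ and $t=2^{-k}$ in (4), respectively, we obtain

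$$|\langle Nv,u\rangle|\le4\|D_Fu\|\|v\|\quad\text{for }u\in\textstyle\bigoplus_{l\le k}F_l,\ v\in\bigoplus_{m>k}E_m,$$

$$|\langle Nv,u\rangle|\le6\|u\|\|\Delta v\|\quad\text{for }u\in\textstyle\bigoplus_{l\ge k}F_l,\ v\in\bigoplus_{m\le k}E_m.$$

Only finitely many $F_l$ are nonzero. After merging the $E_m$ whose index exceeds all of theirs, we may apply Proposition 1. It gives $Y^0$ and $Z^0$ with $\|Y^0\|\le4$, $\|Z^0\|\le6$ and

$$D_FY^0_{lm}=N_{lm}\quad(l<m),\qquad Z^0_{lm}\Delta=N_{lm}\quad(m\le l).$$

In the original decomposition, define $Y^1_{lm}=D_F^{-1}Z^0_{lm}\Delta$ for $l<m$ and $Z^1_{lm}=D_FY^0_{lm}\Delta^{-1}$ for $m\le l$. Set the other blocks to zero. The defined blocks have norms at most $12\cdot2^{l-m}$ and $8\cdot2^{m-l}$. Summing over block diagonals gives $\|Y^1\|\le12$ and $\|Z^1\|\le16$.

With $Y=Y^0-Y^1$ and $Z=Z^0-Z^1$, we have $N=D_FY+Z\Delta$ block by block. Thus $C=C_0-ZJQ$ has the required properties. □

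We can now prove the main theorem.

**Theorem 4** *Suppose that $f$ has a model. The edge $j\to i$ is forced if and only if $\kappa_{ij}>0$. If $\kappa_{ij}=1$, the edge also belongs to every bounded acyclic model for $f$.*

*Proof.* If some model has $T_{ij}=0$, then $P_i(D+t)^{-1}Wx=0$ for all $x\in H_j$. By (A), $\kappa_{ij}=0$.

Next, suppose that a bounded acyclic model has $T_{ij}=0$. For $x\in H_j$ and $v=(K+t)^{-1}x$, equation (2) gives $0=P_iWx=D_iP_iW^{-*}v+tP_iWv$. Hence

$$\langle P_iW^{-*}v,\,P_iWv\rangle\le0 .$$

By acyclicity, $W_{ii}=(W^{-1})_{ii}=I$. The left side therefore tends to $1$ along any unit vectors $v$ with $\|P_iv\|\to1$. It follows that $\kappa_{ij}<1$.

For the converse, let $\kappa_{ij}=0$ and fix a model $T$. We construct a model without the edge by rotating the noise, as Ghassami et al. (2020) do for scalar Gaussian models. The difficulty is to make the rotation a compact perturbation of the identity.

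Put $E=H_i^\perp$ and $D_E=D|_E$. For $x\in H_j$, put $Bx=P_iWx$ and $Ax=(I-P_i)Wx$. Then $B$ is compact, and $\|Ax\|\ge\|x\|$ because $P_jAx=x$. Let

$$\mathcal W=\{(D+t)^{-1}Wx:\ x\in H_j,\ t>0\}.$$

For $w\in\mathcal W$, we have $P_iw=(D_i+t)^{-1}Bx$ and $(I-P_i)w=(D_E+t)^{-1}Ax$.

*Step 1: two properties of $\mathcal W$.* We first show that $\{P_iw:w\in\mathcal W,\ \|w\|\le1\}$ is relatively compact. Take $w_n=(D+t_n)^{-1}Wx_n$ in the unit ball. We may assume that $w_n\to w$ weakly and $t_n\to t\in[0,\infty]$.

If $t>0$, then $x_n/t_n$ is bounded and $P_iw_n=t_n(D_i+t_n)^{-1}B(x_n/t_n)$. Since $B$ is compact and $t_n(D_i+t_n)^{-1}$ converges in norm, a subsequence converges.

If $t=0$, compactness of $D$ gives $x_n\to x:=W^{-1}Dw\in H_j$. The sequence

$$(D+t_n)^{-1}W(x_n-x)=w_n-D(D+t_n)^{-1}w$$

is bounded, so its $i$-th component tends to zero by (A). Since $D$ is one-to-one, $D(D+t_n)^{-1}w\to w$. Hence $P_iw_n\to P_iw$.

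Second, there is a constant $c$ such that $\|w\|\le c\|(I-P_i)w\|$ on $\mathcal W$. Otherwise, take unit vectors $w_n\in\mathcal W$ with $\eta_n:=\|(I-P_i)w_n\|\to0$. Then $\|x_n\|\le\|Ax_n\|\le(\|D\|+t_n)\eta_n$. Along a subsequence with $t_n\le1$, we get $x_n\to0$, and so $P_iw_n\to0$ by (A). Along a subsequence with $t_n\ge1$, we get $\|P_iw_n\|\le\|B\|\|x_n\|/t_n\to0$. Both contradict $\|w_n\|=1$.

*Step 2: a compact factorization.* Let $\Pi_N$ project onto the first $N$ eigenfunctions of $D_i$, with $\Pi_0=0$. By Step 1, there are finite numbers $\gamma_N\to0$ such that

$$\|(D_i+t)^{-1}(I-\Pi_N)Bx\|\le\gamma_N\|(D_E+t)^{-1}Ax\|\qquad(x\in H_j,\ t>0).$$

Choose $0=N_0<N_1<\cdots$ with $\sum_k\gamma_{N_k}<\infty$. For each $k$, apply Lemma 3 on the closed subspace $A(H_j)$ to the map $Ax\mapsto(\Pi_{N_{k+1}}-\Pi_{N_k})Bx$. Here $F$ is the range of $\Pi_{N_{k+1}}-\Pi_{N_k}$ and $D_F=D_i|_F$. The resulting finite-rank operators are summable in norm. Their sums are compact operators $C,Y:E\to H_i$ with

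$$CA=B,\qquad CD_E=D_iY. \tag{5}$$

*Step 3: the rotation.* On $H_i\oplus E$, define the compact operator

$$X=\begin{pmatrix}0&-C\\ Y^*&0\end{pmatrix}.$$

By (5), $XD=-DX^*$. If $X^*y=\lambda y$ in the complexification, then $\lambda\langle Dy,y\rangle=\langle DX^*y,y\rangle$ is purely imaginary. Thus the spectra of $X$ and $X^*$ lie on the imaginary axis.

The function $\phi(z)=(1-z^2)^{-1/2}(1+z)$ is holomorphic for $|\operatorname{Re}z|<1$ and real on $(-1,1)$. It satisfies $\phi(0)=1$ and $\phi(z)\phi(-z)=1$. Hence $V=\phi(X)$ is a real invertible operator, $V-I$ is compact, and

$$VDV^*=D\,\phi(-X^*)\phi(X^*)=D .$$

Since $X^2$ commutes with $P_i$, we have, for $x\in H_j$,

$$P_iVWx=(I-X^2)^{-1/2}(Bx-CAx)=0 .$$

Therefore $VW$ belongs to the set

$$\mathcal U=\{U\text{ invertible}:\ U-I\text{ compact},\ UKU^*=D,\ U_{ij}=0\}.$$

*Step 4: removing self-loops.* Choose $U\in\mathcal U$ minimizing $\sum_k\dim\ker U_{kk}$. We claim that every $U_{kk}$ is invertible. Then $T'=I-\operatorname{diag}(U_{kk})^{-1}U$ is a model with $T'_{ij}=0$, as required.

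Suppose that $U_{kk}$ is singular, and take nonzero $e\in\ker U_{kk}$ and $u\in\ker U_{kk}^*$. Consider a smooth path $U(\tau)$ in $\mathcal U$ with $U(0)=U$. For each $l$, the block $U_{ll}$ has closed range, so unit vectors in $\ker U_{ll}(\tau)$ lie within $O(\tau)$ of $\ker U_{ll}$. For small $\tau$, the orthogonal projection from the former kernel to the latter is thus one-to-one. By minimality, it is onto.

Hence there are $e_\tau\in\ker U_{kk}(\tau)$ with $e_\tau\to e$. Dividing $\langle(U(\tau)-U)e_\tau,u\rangle=0$ by $\tau$ gives

$$\langle\dot U(0)e,u\rangle=0. \tag{6}$$

For $M\in\{D,K\}$, let $R_My=\langle b,y\rangle Ma-\langle a,y\rangle Mb$, so that $R_MM+MR_M^*=0$. We use two families of paths.

- If $a,b\perp H_i$, then $\exp(\tau R_D)U$ lies in $\mathcal U$. For $k\ne i$, take $a=u$. Then (6) reads $\langle b,Ue\rangle\langle Du,u\rangle=0$ for all $b\perp H_i$, so
$$Ue\in H_i. \tag{7}$$
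- If $a,b\perp H_j$, then $U\exp(\tau R_K)$ lies in $\mathcal U$. For $k\ne j$, take $a=e$. Then (6) gives $KU^*u=\alpha e+y$ with $\alpha\in\mathbb R$ and $y\in H_j$. Applying $U$, we obtain
$$Du=\alpha Ue+Uy. \tag{8}$$

If $k=j$, then (7) and $U_{ij}=0$ give $Ue=0$, which is impossible. So $U_{jj}$ is invertible. If $k=i$, the $i$-th component of (8) gives $Du=0$, which is also impossible. For any other $k$, the $j$-th component of (8) and (7) give $U_{jj}y=0$. Then $y=0$ and $Du\in H_i\cap H_k=\{0\}$, again a contradiction. □

We next show that, typically, every edge is forced. To cover hidden confounders, we also consider

$$f=Tf+\Lambda z+h. \tag{9}$$

Here $T$ and $h$ are as before, $z$ is any zero-mean square-integrable vector of unknown finite dimension, and $\Lambda$ is a linear map into $H$. The vector $z$ may act on every node and may depend on $h$. Define

$$\kappa^{(m)}_{ij}=\lim_{r\to\infty}\ \sup_{t>0}\ \sup_{S\subseteq H_j,\ \dim S=m}\ \min_{0\ne x\in S}\rho_i(x;t,r),\qquad \kappa_{ij}^{\infty}=\lim_{m\to\infty}\kappa^{(m)}_{ij}.$$

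The numbers $\kappa^{(m)}_{ij}$ decrease with $m$, starting from $\kappa^{(1)}_{ij}=\kappa_{ij}$.

For a directed graph $G$ without self-loops, let $\mathcal T_G$ be the set of compact $T$ that vanish outside the edges of $G$ and have $I-T$ invertible. It is an open subset of a Banach space.

**Theorem 5** *Fix $G$ and one-to-one noise covariances $D_1,\dots,D_p$. For every $T$ in a dense $G_\delta$ subset of $\mathcal T_G$, the following hold.*

1. *If $f=Tf+h$, then $\kappa_{ij}=1$ when $j\to i$ is in $G$, and $\kappa_{ij}=0$ otherwise. Thus the graph of every model for $f$ contains $G$.*
2. *Under (9), the same formula holds for $\kappa^\infty_{ij}$, whatever $\Lambda$ and $z$ are. The graph of every representation of $f$ in the form (9) contains $G$.*

*Proof.* We begin without confounders. Non-edges have $\kappa_{ij}=0$ by Theorem 4.

Fix an edge $j\to i$ and integers $m,q\ge1$. Let $S_m$ be the span of the first $m$ eigenfunctions of $D_j$. Let $O_{m,q}$ be the set of $T\in\mathcal T_G$ such that, for some $t>0$, the vector $w=(D+t)^{-1}(I-T)x$ satisfies

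$$\|P_iw\|>q\big(\|(I-P_i)w\|+\|x\|\big)\quad\text{for all nonzero }x\in S_m. \tag{10}$$

This set is open, since the unit sphere of $S_m$ is compact.

To prove density, approximate each $T_{kj}$ by its projection onto finitely many eigenfunctions of $D_k$. Then $\|w\|\le c\|x\|$ on $S_m$, with $c$ independent of $t$. Now add $\varepsilon J$ to $T_{ij}$, where $J$ vanishes on $S_m^\perp$ and maps $S_m$ isometrically into the span of eigenfunctions of $D_i$ with eigenvalues at most $t$. Only $P_iw$ changes, and it changes by at least $\varepsilon\|x\|/(2t)$ in norm. Thus (10) holds when $t$ is small.

By Baire's theorem, the intersection of these sets over all edges, $m$ and $q$ is a dense $G_\delta$ set. Take $T$ in it, and let $t_q$ be a value for which (10) holds. For fixed $r$, let $x_q\in S_m$ minimize $\rho_i(\cdot\,;t_q,r)$. By (10) and (B), $\rho_i(x_q;t_q,r)\to1$. Hence $\kappa^{(m)}_{ij}=1$ for every $m$, which proves the first claim.

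Adding $\Lambda z$ changes the covariance by an operator of some finite rank $d$. By the resolvent identity, it changes $(K+t)^{-1}$ by an operator of rank at most $d$. Every subspace of dimension $m+d$ therefore contains one of dimension $m$ on which the two regularized inverses agree. So $\kappa^{(m+d)}_{ij}$ for either covariance is at most $\kappa^{(m)}_{ij}$ for the other, and $\kappa^\infty_{ij}$ is unchanged.

This argument also applies to any competing representation (9). By Theorem 4, the non-edges of that representation have $\kappa^\infty_{ij}=0$, so none of them lies in $G$. □

The same proof works for Hilbert–Schmidt operators in their own norm, that is, for square-integrable kernels. In particular, Markov equivalent graphs are generically distinguished, and so are a cycle and its reversal.

### 3.2 The Procedure

Given independent copies $f^{(1)},\dots,f^{(n)}$ of $f$, put $\hat K=n^{-1}\sum_kf^{(k)}\otimes f^{(k)}$. Define $\hat\rho_i$ by (3) with $\hat K$ in place of $K$, and set

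$$\hat\kappa_{ij}=\sup_{0\ne x\in H_j}\hat\rho_i(x;\,n^{-1/3},\,\log n).$$

Its square is a maximal generalized Rayleigh quotient. We draw $j\to i$ when $\hat\kappa_{ij}$ exceeds a threshold. This requires no search over orders and no independence test.

**Theorem 6** *Suppose that $\mathbb E\|f\|^4<\infty$. Almost surely, $\limsup_n\hat\kappa_{ij}\le\kappa_{ij}$. In particular, $\hat\kappa_{ij}\to0$ for every non-edge of every model.*

*Suppose also that, for some $x\in H_j$ and $\alpha>0$, the vector $v_t=(K+t)^{-1}x$ satisfies $t^\alpha\|v_t\|\to\infty$ and $\|P_iv_t\|/\|v_t\|\to c$ as $t\to0$. Then $\liminf_n\hat\kappa_{ij}\ge c$ almost surely.*

*Proof.* The partial sums of $\sum_kk^{-2/3}(f^{(k)}\otimes f^{(k)}-K)$ form an $L^2$-bounded martingale in the space of Hilbert–Schmidt operators. By martingale convergence and Kronecker's lemma, $\delta_n:=n^{1/3}\|\hat K-K\|\to0$ almost surely. For $t=n^{-1/3}$, the resolvent identity gives

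$$\|(\hat K+t)^{-1}x-(K+t)^{-1}x\|\le\delta_n\|(K+t)^{-1}x\| .$$

Hence $|\hat\rho_i-\rho_i|\le2\delta_n$, uniformly in $x$ and $r$. The first claim follows from (3) and Theorem 4. The second follows because $\log n=o(\|v_t\|)$. □

## 4. Examples

Let $H_k=L^2[0,1]$, and let $h_k$ have the Ornstein–Uhlenbeck covariance $\frac{\sigma_k^2}{2\theta_k}e^{-\theta_k|s-s'|}$, with arbitrary $\sigma_k,\theta_k>0$. Let

$$(T_{kj}x)(s)=\int_0^1\beta_{kj}(s,s')x(s')\,ds'$$

with $C^2$ kernels and $I-T$ invertible. Define the $\mathbb R^2$-valued quantities

$$\ell_k(a)=\big(a'(0)-\theta_ka(0),\ a'(1)+\theta_ka(1)\big),\qquad g_{kj}(s')=\ell_k\big(\beta_{kj}(\cdot,s')\big).$$

**Theorem 7** *In this model, $j\to i$ is forced if and only if $g_{ij}\not\equiv0$. If the components of the functions $g_{kj}$, over all children $k$ of $j$, are linearly independent, then $\kappa_{ij}=1$ for each child $i$.*

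*Suppose also that $\mathbb E\|f\|^4<\infty$. Almost surely, every forced edge has $\liminf_n\hat\kappa_{ij}>0$, and under the linear independence condition $\hat\kappa_{ij}\to1$.*

*Proof.* We first drop the node index. The function $a=Dw$ is the unique solution of $\theta^2a-a''=\sigma^2w$ with $\ell(a)=0$. Thus every $C^2$ function with $\ell(a)=0$ lies in the range of $D$. We claim that, for every $a\in C^2$,

$$t^{1/4}\|(D+t)^{-1}a\|\to|\ell(a)|/\sqrt{2\sigma^3}\qquad(t\to0). \tag{11}$$

There is a unique $a^0\in\operatorname{span}\{e^{\theta s},e^{-\theta s}\}$ with $\ell(a^0)=\ell(a)$. Since $a-a^0$ lies in the range of $D$, the vector $(D+t)^{-1}(a-a^0)$ stays bounded. This settles the case $\ell(a)=0$.

Otherwise, put $\lambda=(\theta^2+\sigma^2/t)^{1/2}$ and choose

$$w^0(s)=c_0e^{-\lambda s}+c_1e^{-\lambda(1-s)}\quad\text{with}\quad t\,\ell(w^0)=\ell(a).$$

The function $(D+t)w^0$ is annihilated by $\theta^2-\partial_s^2$ and has boundary data $\ell(a)$, so it equals $a^0$. As $t\to0$, we have $c_0^2+c_1^2\sim|\ell(a)|^2/(t\lambda)^2$ and $\|w^0\|^2\sim(c_0^2+c_1^2)/(2\lambda)$. This proves (11).

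If $g_{ij}\equiv0$, then $T_{ij}=D_iY$, where $Y$ has the continuous kernel $\sigma_i^{-2}(\theta_i^2-\partial_s^2)\beta_{ij}$. In (A) we then have $\|P_iw_n\|\le\|Y\|\|x_n\|\to0$, so $\kappa_{ij}=0$.

If $g_{ij}\not\equiv0$, choose $x$ in the dense range of $D_j$ with $\int g_{ij}x\ne0$, and put $w_t=(D+t)^{-1}Wx$. The component $P_jw_t$ is bounded. For $k\ne j$, (11) gives

$$t^{1/4}\|P_kw_t\|\to b_k:=\Big|\int g_{kj}x\Big|\Big/\sqrt{2\sigma_k^3}.$$

By (B), $\|v_t\|$ has order $t^{-1/4}$, and $\|P_iv_t\|/\|v_t\|\to c:=b_i/(\sum_kb_k^2)^{1/2}>0$. Hence $\kappa_{ij}\ge c$. Under linear independence, we can choose $x$ so that $b_k=0$ for all $k\neq i$, which gives $c=1$. Theorems 4 and 6 complete the proof. □

When the linear independence condition holds at every node, the threshold $1/2$ therefore eventually recovers the whole graph, with any pattern of overlapping cycles. We add three special cases.

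**Constant kernels.** Let $f_i(s)=\sum_ja_{ij}\int_0^1f_j+h_i(s)$, with Gaussian Ornstein–Uhlenbeck noise. Then $g_{ij}=a_{ij}(-\theta_i,\theta_i)$, so every edge is forced. The time averages $\int f_i$ satisfy a scalar Gaussian model with the same coefficients, in which no edge is forced.

**Two Gaussian functions.** Let $f_1\to f_2$ with the one-to-one kernel $e^{ss'}$ and Gaussian Ornstein–Uhlenbeck noise. Theorem 7 gives $\kappa_{21}=1$, so by Theorem 4 there is no backward model with a bounded operator. Thus the "only if" part of Theorem 6 in Yang and Suzuki (2022), where invertible means one-to-one, needs a further assumption. Their equation (11) is solved by comparing null spaces, which does not ensure a bounded solution.

**No forced edges.** Outside the Ornstein–Uhlenbeck family, suppose that all $D_k$ equal one operator that commutes with every $T_{ij}$. Circular convolutions with a common noise spectrum are an example. In (A) we have $P_iw_n=-T_{ij}P_jw_n\to0$, because $w_n$ is weakly null. Here no edge is forced, just as for scalar variables.

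## 5. Conclusion

We determined exactly which edges of a functional linear model with compact operators are fixed by the covariance. Generically all of them are, without acyclicity, stability, non-Gaussianity or restrictions on the relative noise levels. Finitely many hidden scalar confounders do not change this generic conclusion.

The results have three limitations. First, compactness on the chosen spaces is a modelling assumption. In $L^2[0,1]$, for example, it excludes effects that act through point evaluations. Second, we identify the edges, and do not claim that the operators on them are unique. Third, the guarantees for the estimator are asymptotic, assume fully observed curves, and need the growth condition of Theorem 6 to detect an edge. We have run no experiments, and finite-sample behavior on discretely observed curves remains to be studied.
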